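# On the Slow Convergence of Regularized Leveraging in Infinite Hypothesis Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rätsch, Mika and Warmuth showed that ℓ₁-regularized leveraging with an exact base learner converges linearly on finite hypothesis spaces, and left infinite spaces open. We show that on compact hypothesis spaces its worst-case rate is exactly $1/t$. For each of the usual loss functions, with nonzero initial gradient, two examples and one fixed countable hypothesis space force this rate in every iteration. Slow convergence is also typical. For the squared loss and unit-norm linear hypotheses on disjoint groups of at least two features, the error exceeds $1/(t\log^3 t)$ infinitely often on almost every sample of size at least three whose solution is nonzero. The reason is that the algorithm can be carried out with ruler and compass, while the solution cannot be constructed in this way. On these samples, no method that changes one coefficient per iteration and computes its hypotheses by arithmetic and square roots converges linearly.

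## 1 Introduction

We study how far the convergence theory for leveraging in [RMW01] extends beyond finite hypothesis spaces. The regularized algorithm of that paper calls a base learner, compares the returned hypothesis with those already in the ensemble, and optimizes a single coefficient. On a finite hypothesis space this is a Gauss-Southwell method, and the error $\epsilon_t$ in the objective decreases geometrically. In regression, however, the hypotheses usually depend on continuous parameters. The conclusion of [RMW01] names this case as a subject for future work.

One might expect the extension to be routine. On $N$ examples the hypotheses are vectors in $\mathbb R^N$, the loss is strongly convex on bounded sets, and there is an optimal ensemble with finitely many members. Moreover, without regularization, greedy least-squares fitting does converge linearly in finite dimension, even over infinitely many hypotheses [MZ93]. We show that the extension fails, in three ways.

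- **For every loss.** Let $N\ge2$, and let the loss be bounded below, with a continuous positive definite Hessian and a nonzero gradient at the origin. Then there is a countable compact hypothesis space on which $c/t\le\epsilon_t\le C/t$ for all $t\geq1$ (Theorem 8).
- **For almost every sample.** Take the squared loss, $N\ge3$, and unit-norm linear hypotheses on disjoint groups of features. With one feature per group the hypothesis space is finite and convergence is linear. With at least two per group, $\epsilon_t\ge1/(t\log^3t)$ for infinitely many $t$ on almost every sample with a nonzero solution (Theorem 7).
- **For a whole class of methods.** On the same samples, consider any method that changes one coefficient per iteration and computes its hypotheses by arithmetic and square roots. If its steps do not overshoot the line search, it obeys the same lower bound. With arbitrary steps it has $\epsilon_t\ge1/(t^2\log^3t)$ infinitely often (Theorem 7). Neither exponent of $t$ can be improved.

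**Relation to Previous Work** Upper bounds of order $1/t$ that do not depend on the number of hypotheses are known for closely related methods [LTRJ17, KKSJ19]. Our Proposition 2 is their argument in the present setting. The linear rates for away steps in [LTRJ17] require a positive cone width. Methods that re-optimize all coefficients in each iteration were applied to infinite hypothesis spaces in [RDB02], and they converge linearly under nondegeneracy conditions [BCFW24].

The closest lower bounds concern Frank-Wolfe methods. Canon and Cullum [CC68] obtained a bound close to $1/t$ by playing a divergent sum of step sizes against the decrease that each step must produce. Theorem 3 borrows this idea. In their setting the method is slow because it cannot remove a wrong vertex, and on polytopes away steps repair this. The algorithm of [RMW01] already has such steps, so a different obstruction is needed.

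Garber [Gar26, Appendix C] exhibits points of a spectrahedron at which a single Frank-Wolfe or away step makes too little progress for a linear rate. Our bounds concern entire runs from the empty ensemble. In [HDZ+26] a lower bound of order $1/t^2$ is shown for Frank-Wolfe on a ball, from specially chosen starting points. Pokutta [Pok26] forces the order $1/t$ on one fixed set in infinite dimension. He also shows that in finite dimension Frank-Wolfe achieves $o(1/t)$ when the optimal gradient is nonzero and exposes only the solution. The instance of Theorem 8 is two-dimensional and has the corresponding property, but leveraging does not achieve $o(1/t)$ on it.

Galois theory has been used to exclude exact formulas in optimization, for example in [Baj88]. Here such an obstruction yields a lower bound on a rate of convergence.

Section 2 recalls the algorithm. Section 3 proves the general lower bound and applies it to linear hypotheses. Section 4 determines the exact worst-case rate for general losses.

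## 2 Regularized leveraging revisited

### 2.1 The Optimization Problem

We identify a hypothesis with the vector of its outputs on the $N$ examples. Throughout, $\mathcal H\subset\mathbb R^N$ is nonempty, compact and closed under negation. The loss $G:\mathbb R^N\to\mathbb R$ is bounded below and twice continuously differentiable, and its Hessian is positive definite everywhere. This covers the losses of AdaBoost, Logistic Regression and LS-Boost.

An *ensemble* is a summable function $\alpha:\mathcal H\to[0,\infty)$. For a regularization constant $\gamma>0$ we minimize
$$F(\alpha)=G(f_\alpha)+\gamma\|\alpha\|_1,\qquad f_\alpha=\sum_h\alpha(h)\,h. \tag{1}$$
The weighting of the sample at $\alpha$ is $d=-\nabla G(f_\alpha)$, and the edge of $h$ is $\langle d,h\rangle$. We call
$$s(h)=\gamma-\langle d,h\rangle$$
the *slack* of $h$. It is the derivative of $F$ with respect to $\alpha(h)$.

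### 2.2 The Algorithm

The following is Algorithm 2 of [RMW01], with an exact base learner.

> **Algorithm RL – Regularized leveraging.** Start with $\alpha^0=0$. For $t=1,2,\dots$, compute the slacks at $\alpha^{t-1}$ and obtain $\alpha^t$ as follows.
>
> 1. The base learner returns a hypothesis $h^+\in\mathcal H$ of smallest slack.
> 2. If the ensemble is nonempty, let $h^-$ have the largest slack among the hypotheses with positive coefficient.
> 3. If $h^-$ exists and $s(h^-)>-s(h^+)$, minimize $F$ over the nonnegative coefficient of $h^-$ (*backward step*). Otherwise minimize $F$ over increases of the coefficient of $h^+$ (*forward step*).

Our results hold for every way of breaking ties. Since $s(h^-)\ge s(h^+)$, a backward step has $s(h^-)>0$ and decreases the coefficient. We call it a *drop* if the coefficient becomes zero. After any other nonzero step, the selected hypothesis has slack zero.

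**Remark 1.** Corollary 11 of [RMW01] is stated for base learners that achieve only a fraction $\delta$ of the largest edge. For $\delta<1$ this is not sufficient, even if $\mathcal H$ is finite. Take $\mathcal H=\{\pm e_1,\pm e_2\}$ and $G(f)=\frac12\|y-f\|^2$ with $y=(2\gamma,\gamma/\delta)$. The base learner may return $e_1$ forever. The algorithm then stays at $(\gamma,0)$, whereas the solution is $(\gamma,\gamma/\delta-\gamma)$. We therefore grant the algorithm an exact base learner.

### 2.3 Preliminaries

Problem (1) amounts to minimizing $G$ plus $\gamma$ times the gauge of the compact set $\operatorname{conv}\mathcal H$. Its minimum $F^*$ is therefore attained, by Carathéodory's theorem at a finite ensemble. All optimal ensembles have the same combined hypothesis $f^*$. An ensemble is optimal if and only if all its slacks are nonnegative and those on its support are zero.

Let $d^*$ and $s^*$ be the weighting and the slack at $f^*$, and call $h$ *tight* if $s^*(h)=0$. Since $F^*=G(f^*)+\langle d^*,f^*\rangle$, we have
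$$F(\alpha)-F^*=\Big[G(f_\alpha)-G(f^*)+\langle d^*,f_\alpha-f^*\rangle\Big]+\sum_h\alpha(h)\,s^*(h). \tag{2}$$
Both terms are nonnegative. On bounded sets the bracket lies between two positive multiples of $\|f_\alpha-f^*\|^2$.

We write $f_t=f_{\alpha^t}$ and $\epsilon_t=F(\alpha^t)-F^*$. Every ensemble with $F(\alpha)\le F(0)$ satisfies
$$\|\alpha\|_1\le B:=(G(0)-\inf G)/\gamma .$$

**Proposition 2 (Upper bound; cf. [LTRJ17, KKSJ19]).** *Let $L>0$ be an upper bound on $h^\top\nabla^2G(f)h$ for $h\in\mathcal H$ and $f\in B\operatorname{conv}\mathcal H$. Then Algorithm RL satisfies $\epsilon_t\le16LB^2/t$ for all $t\ge1$.*

*Proof.* Suppose $\epsilon_{t-1}>0$. Let $\mu=\max\{0,-s(h^+),s(h^-)\}$, omitting the last entry if the ensemble is empty. For an optimal $\alpha^*$, convexity gives
$$\epsilon_{t-1}\le\sum_h\big(\alpha^{t-1}(h)-\alpha^*(h)\big)s(h)\le2B\mu .$$
So $\mu>0$, and the selected hypothesis has slack $\pm\mu$. Unless the step is a drop, it brings this slack to zero, and hence decreases $F$ by at least $\mu^2/(2L)\ge\epsilon_{t-1}^2/(8LB^2)$. Such a step increases $1/\epsilon$ by at least $1/(8LB^2)$. Each drop removes a hypothesis that an earlier forward step inserted, so at most half of the first $t$ steps are drops. □

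## 3 Main Result

We first show that changing one coefficient at a time can be fast only if the optimal hypotheses are found *exactly*. We then show that for linear hypotheses this almost never happens.

### 3.1 Coordinate Descent on Infinitely Many Coordinates

A *coordinate sequence* is a sequence of ensembles $\alpha^0=0,\alpha^1,\dots$ in which $\alpha^t$ arises from $\alpha^{t-1}$ by adding a real number $\hat\alpha_t$ to the coefficient of one hypothesis $\hat h_t$. A hypothesis is *used* if its coefficient is positive at some time.

The sequence is *damped* if each $\hat\alpha_t$ lies between $0$ and the step that minimizes $F$ over the nonnegative coefficient of $\hat h_t$, endpoints included. Runs of Algorithm RL are damped, and so are runs with shrinkage or with any other selection rule.

We say that the sequence *misses the solution* if $f^*$ is not in the linear span of the hypotheses that are both used and tight.

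**Theorem 3 (Lower bound for coordinate sequences).** *If a coordinate sequence misses the solution, then $\sum_t\sqrt{\epsilon_t}=\infty$. If it is also damped, then $\sum_t\sqrt{\epsilon_t/t}=\infty$.*

*Proof.* We first observe that
$$\epsilon_t\to0\quad\text{implies}\quad\sum_t|\hat\alpha_t|=\infty. \tag{3}$$
Otherwise $\alpha^t$ would converge in $\ell_1$ to an optimal ensemble. Every hypothesis in its support would be used and tight, so the sequence would not miss the solution.

Suppose that $\sum_t\sqrt{\epsilon_t}<\infty$. Then $\epsilon_t\to0$, the norms $\|\alpha^t\|_1$ are bounded, and (2) gives $\|f_t-f^*\|=O(\sqrt{\epsilon_t})$. Hence
$$\gamma\|\alpha^t\|_1=F^*+\epsilon_t-G(f_t)=F^*-G(f^*)+O(\sqrt{\epsilon_t}).$$
Only one coefficient changes in each iteration, so
$$|\hat\alpha_t|=\big|\,\|\alpha^t\|_1-\|\alpha^{t-1}\|_1\big|=O(\sqrt{\epsilon_t}+\sqrt{\epsilon_{t-1}}).$$
This contradicts (3).

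Now let the sequence be damped. Then $\epsilon_t$ is nonincreasing and all $f_t$ lie in $B\operatorname{conv}\mathcal H$. On this set $\nabla^2G\succeq\sigma I$ and $\|\nabla G\|\le\Gamma$ for some $\sigma,\Gamma>0$. A hypothesis can enter the ensemble only when its edge exceeds $\gamma$. Thus every used hypothesis has norm at least $\gamma/\Gamma$.

Let $\varphi(x)$ be the objective after adding $x$ to the coefficient of $\hat h_t$ in $\alpha^{t-1}$. Damping gives $\varphi'(\hat\alpha_t)\hat\alpha_t\le0$, so strong convexity yields
$$\epsilon_{t-1}-\epsilon_t=\varphi(0)-\varphi(\hat\alpha_t)\ge\frac{\sigma\gamma^2}{2\Gamma^2}\,\hat\alpha_t^2 .$$
By the Cauchy-Schwarz inequality and the monotonicity of $\epsilon_t$, there is a constant $C$ such that for all $k\ge1$
$$\sum_{2^k<t\le2^{k+1}}|\hat\alpha_t|\le C\sqrt{2^k\epsilon_{2^k}}\le2C\sum_{2^{k-1}<t\le2^k}\sqrt{\epsilon_t/t}.$$
If $\sum_t\sqrt{\epsilon_t/t}$ were finite, we would have both $\epsilon_t\to0$ and $\sum_t|\hat\alpha_t|<\infty$, again contradicting (3). □

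In particular, a sequence that misses the solution has $\epsilon_t\ge1/(t^2\log^3t)$ infinitely often, and a damped one has $\epsilon_t\ge1/(t\log^3t)$ infinitely often. Proposition 2 matches the second exponent. The next statement matches the first, and shows that the restriction to one coefficient is essential. It asserts only that certain sequences exist.

**Proposition 4.** *Let $\mathcal D$ be dense in $\mathcal H$. There is a coordinate sequence using only $\mathcal D$ with $\epsilon_t=O(1/t^2)$. If two coefficients may change per iteration, there is a sequence using only $\mathcal D$ whose error decays geometrically.*

*Proof.* Let an optimal ensemble have coefficients $c_1,\dots,c_p$ on $h_1,\dots,h_p$, and choose $h_i^k\in\mathcal D$ with $\|h_i^k-h_i\|\le4^{-k}$. First put weight $c_i$ on each $h_i^0$. In phase $k=0,1,\dots$, move the weight $c_i$ from $h_i^k$ to $h_i^{k+1}$ in $2^k$ equal portions, using two iterations per portion.

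During phase $k$ we have $t=O(2^k)$ and $\|f_t-f^*\|=O(2^{-k})$, and $s^*=O(4^{-k})$ on the support. By (2), $\epsilon_t=O(4^{-k})$. If two coefficients may change together, each weight can be moved at once, and a phase takes only $p$ iterations. □

### 3.2 Leveraging with Ruler and Compass

Let the features be divided into $P$ groups, with data matrices $X_g\in\mathbb R^{N\times n_g}$ and $n_g\ge2$. We consider
$$G(f)=\tfrac12\|y-f\|^2,\qquad\mathcal H=\{X_gu:\ 1\le g\le P,\ \|u\|_2=1\}. \tag{4}$$
Problem (1) is then the group lasso [YL06]. Dividing the labels and all coefficients by $\gamma$ maps runs of Algorithm RL to runs with regularization constant $1$, and divides $\epsilon_t$ by $\gamma^2$. We therefore set $\gamma=1$ in this subsection. Let $z$ be the list of all entries of $X_1,\dots,X_P$ and $y$.

A real number is *constructible* over a subfield of $\mathbb R$ if it can be obtained from that field by finitely many arithmetic operations and square roots. A vector is constructible if its entries are. We use three standard facts from algebra [Lan02].

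- **(A1)** If a finite extension $E/k$ consists of numbers constructible over $k$, then the Galois group of its normal closure is a 2-group. Consequently $E$ itself is reached from $k$ by a tower of quadratic extensions.
- **(A2)** If a monic integer polynomial factors modulo a prime into distinct irreducible polynomials, then its Galois group contains a permutation whose cycle lengths are their degrees.
- **(A3)** In a finite extension of valued fields, the degree of the residue field extension is at most the degree of the extension.

The phenomenon already occurs for the two examples $x_1=(1,0)$ and $x_2=(0,2)$, both with label $1$.

**Lemma 5 (Two examples).** *For one group with $X=\operatorname{diag}(1,2)$ and $y=(1,1)$, the solution $f^*$ is not constructible over $\mathbb Q$.*

*Proof.* Let $c$ be the positive solution of $(1+c)^{-2}+4(1+4c)^{-2}=1$, and put
$$d=\Big(\frac1{1+c},\frac1{1+4c}\Big),\qquad u=X^\top d .$$
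Then $\|u\|=1$ and $y=d+cXu$. The ensemble with weight $c$ on $Xu$ satisfies the optimality conditions, so $f^*=y-d$.

The number $x=4c$ is a root of
$$x^4+10x^3+13x^2-24x-64 .$$
This polynomial has no root modulo 5. Modulo 7 it equals $(x+2)(x^3+x^2+4x+3)$, and the cubic factor has no root. It is therefore irreducible over $\mathbb Q$, and by (A2) its Galois group contains an element of order 3. By (A1), $c$ is not constructible, and hence neither is $f^*$. □

We now pass to generic samples, however many groups take part in the solution.

**Lemma 6 (Generic samples).** *Let $N\ge3$, and let the entries of $z$ be algebraically independent over $\mathbb Q$. If $f^*\ne0$, then $f^*$ is not constructible over $\mathbb Q(z)$.*

*Proof.* Assume that $f^*$ is constructible. Then so is $d=y-f^*$. Since $\|X_g^\top d\|\le1$, a hypothesis $X_gu$ is tight only if $u=X_g^\top d$. So each group contains at most one tight hypothesis.

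Choose tight hypotheses that form a basis of the span of all tight ones, and number their groups $1,\dots,p$. Then $1\le p\le N$, and
$$X_g^\top d=u_g,\quad\|u_g\|=1\quad(g\le p),\qquad y=d+\sum_{g\le p}c_gX_gu_g \tag{5}$$
with constructible $u_g$ and $c_g$. We show that constructibility passes from this solution of (5) to certain solutions with rational data, for which it is false.

**1. A parametrization.** After permuting the examples and changing the signs of features, we may assume $d_1\ne0$ and $u_g\ne-e_1$. Write
$$u_g=\frac{(1-\|\omega_g\|^2,\ 2\omega_g)}{1+\|\omega_g\|^2},\qquad\omega_g\in\mathbb R^{n_g-1}.$$
This is stereographic projection, so $\omega_g$ is a rational function of $u_g$. Let $\pi$ be the list consisting of

- the vector $d$;
- for $g\le p$, the number $c_g$, the vector $\omega_g$ and rows $2,\dots,N$ of $X_g$;
- for $g>p$, the whole matrix $X_g$.

The first equation of (5) determines the first row of $X_g$, and the last determines $y$. Thus $z=\Psi(\pi)$, where $\Psi$ is a rational map with rational coefficients, defined at all real points with $d_1\ne0$.

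The lists $\pi$ and $z$ have the same length, say $n$. Since $\mathbb Q(z)\subseteq\mathbb Q(\pi)$, the entries of $\pi$ are algebraically independent. By (A1), $\mathbb Q(\pi)$ is reached from $\mathbb Q(z)$ by a tower of quadratic extensions.

**2. A special solution.** We construct a solution of (5), with the same $p$ and the same dimensions, that has the following properties:

- its data $z^0$ are rational, but its vector $d$ is not constructible over $\mathbb Q$;
- all $c_g$ are positive, and the vectors $X_gu_g$ with $g\le p$ are linearly independent;
- $d_1\ne0$ and $u_g\ne-e_1$.

If $p\le2$, we start from the solution in Lemma 5, which has one group and two examples.

If $p\ge3$, we start from three groups on three examples, with matrices defined by
$$X_1^\top d=(d_1,d_2),\qquad X_2^\top d=(d_1-d_3,\,2d_2-d_3),\qquad X_3^\top d=(d_3,0).$$
The polynomial $x^3-2x^2+4x-2$ is irreducible by Eisenstein's criterion and has a root $\zeta\in(\frac12,1)$. Put
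$$d=\Big(\frac{1-\zeta^2}{1+\zeta^2},\ \frac{2\zeta}{1+\zeta^2},\ 1\Big).$$
This vector is not constructible, because $\zeta=d_2/(1+d_1)$ has degree 3. The vectors $u_g=X_g^\top d$ have norm one. This is clear for $g=1,3$, and
$$\|u_2\|^2-1=\frac{4\zeta(\zeta^3-2\zeta^2+4\zeta-2)}{(1+\zeta^2)^2}=0 .$$
Since $0<d_1<1$ and $d_2>\frac12$, no $u_g$ equals $-e_1$, and the three vectors $X_gu_g$ have determinant $d_1(4d_2-2)+d_2(1-d_1)>0$. The points $d+\sum_gc_gX_gu_g$ with all $c_g>0$ thus form an open set, in which we choose a rational $y$.

In both cases, give each remaining group $g\le p$ one new example. The only nonzero entry of $X_g$ is a $1$ in the first column at that example. The label of this example is $2$, its entry in $d$ is $1$, and $c_g=1$, $u_g=e_1$. This needs at most $\max\{3,p\}\le N$ examples in total. Fill all unspecified entries with zeros. The resulting solution has the listed properties. Let $\pi^0$ be its parameter list.

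**3. Power series.** Consider the function
$$E_z(w)=\tfrac12\Big\|y-\sum_{g\le p}X_gw_g\Big\|^2+\sum_{g\le p}\|w_g\| .$$
Its critical points with all $w_g\ne0$ correspond, through $w_g=c_gu_g$, to the solutions of (5) with all $c_g>0$. At the special solution its Hessian is the quadratic form
$$\Big\|\sum_{g\le p}X_gv_g\Big\|^2+\sum_{g\le p}\frac{\|v_g\|^2-\langle u_g,v_g\rangle^2}{c_g}.$$
If this vanishes, each $v_g$ is a multiple of $u_g$, and linear independence of the $X_gu_g$ forces $v=0$. So the Hessian is positive definite. The analytic implicit function theorem now gives real power series $\Pi(\xi)$ in $\xi=(\xi_1,\dots,\xi_n)$ with
$$\Pi(0)=\pi^0,\qquad\Psi(\Pi(\xi))=z^0+\xi .$$
The second identity shows that the $n$ entries of $\Pi$ are algebraically independent over $\mathbb Q$. Hence $\pi\mapsto\Pi$ defines a field isomorphism $\mathbb Q(\pi)\to\mathbb Q(\Pi)$, and it sends $z$ to $z^0+\xi$. By step 1 there is a tower of quadratic extensions
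$$\mathbb Q(\xi)=k_0\subset k_1\subset\dots\subset k_r=\mathbb Q(\Pi)$$
inside the fraction field of $\mathbb R[[\xi]]$.

**4. Specialization.** Assign to each nonzero power series its lexicographically smallest exponent. This defines a valuation on the fraction field. The residue of a quotient of valuation zero is the ratio of the two leading coefficients.

The residue field of $k_0$ is $\mathbb Q$. The residue field of $k_r$ contains the entries of $\Pi(0)=\pi^0$. By (A3), each residue field in the tower has degree at most two over the preceding one. So $\pi^0$ is constructible over $\mathbb Q$, contradicting step 2. □

We can now combine the algebraic and the analytic part. Note that $f^*\ne0$ holds exactly when $\max_g\|X_g^\top y\|>1$.

**Theorem 7.** *Consider (4) with $\gamma=1$, $N\ge3$ and any number of groups, each with at least two features. For Lebesgue-almost every sample $z$ with $f^*\ne0$, and also for the sample of Lemma 5, the following hold.*

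1. *Every coordinate sequence whose used hypotheses are constructible over $\mathbb Q(z)$ satisfies $\sum_t\sqrt{\epsilon_t}=\infty$. If it is damped, then $\sum_t\sqrt{\epsilon_t/t}=\infty$.*
2. *Every run of Algorithm RL satisfies $\epsilon_t=O(1/t)$, and $\epsilon_t\ge1/(t\log^3t)$ for infinitely many $t$.*

*Proof.* The samples with algebraically dependent entries lie in the zero sets of countably many nonzero polynomials, and so form a null set. By Lemmas 5 and 6 we may therefore assume that $f^*$ is not constructible.

Suppose that a sequence as in part 1 does not miss the solution. Then $f^*=\sum_ic_ih_i$ for some linearly independent hypotheses $h_i$ that are constructible and tight. Tightness gives
$$\sum_ic_i\langle h_i,h_j\rangle=\langle y,h_j\rangle-1\qquad\text{for all }j .$$
This is a nonsingular linear system with constructible coefficients, so $f^*$ is constructible. This contradiction shows that Theorem 3 applies, which proves part 1.

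In Algorithm RL, a nonzero forward step selects $X_gX_g^\top d/\|X_g^\top d\|$ for some $g$, where $d=y-f_{t-1}$. A backward step selects an earlier hypothesis. A nonzero step on $h$ equals $-s(h)/\|h\|^2$ or $-\alpha^{t-1}(h)$. By induction, all used hypotheses and all coefficients are constructible. Part 2 follows from part 1 and Proposition 2. □

The hypotheses $X_gu$ with rational unit vectors $u$ are constructible and dense in $\mathcal H$. So Proposition 4 applies within the class of part 1, and both exponents are attained on these samples.

Linearity of the hypotheses is not essential. On the sample of Lemma 5, take the rectified units $\pm\max\{0,\langle u,x\rangle\}$ with $\|u\|=1$. Their output vectors lie in the convex hull of the linear hypotheses and include the optimal one, so $f^*$ is unchanged. A maximizer with positive edge has the form $\pm XX^\top q/\|X^\top q\|$, where $q$ is the positive part of $\pm d$. It is again constructible, so part 2 holds for these units too.

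## 4 The Exact Rate for General Loss Functions

Theorem 7 is restricted to the squared loss and leaves a logarithmic gap. By choosing the hypothesis space we can remove both limitations and obtain a bound in every iteration.

**Theorem 8.** *Let $N\ge2$ and $\gamma>0$, and let $G$ be as in Section 2.1 with $\nabla G(0)\ne0$. There are a countable compact hypothesis space, closed under negation, and constants $c,C>0$ with the following properties. The optimal ensemble is unique and consists of one hypothesis, and every run of Algorithm RL satisfies*
$$\frac ct\le\epsilon_t\le\frac Ct\qquad\text{for all }t\ge1 .$$

The hypotheses will lie on a parabola and approach the optimal one from alternating sides. The algorithm passes most of its weight through each of them in turn. At distance $\tau$ from the optimal hypothesis, the error is of order $\tau^2$ and the steps have size $O(\tau^2)$. The main work is to show that little weight can skip ahead.

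**The construction.** Let $d^0=-\nabla G(0)$. Choose a vector $e$ such that $\langle d^0,e\rangle>0$ and $\nabla^2G(0)e$ is not parallel to $d^0$. Let $f^*$ be a small positive multiple of $e$, and put $d^*=-\nabla G(f^*)$. Then $\langle d^*,f^*\rangle>0$, and $d^*$ and $d^0$ are linearly independent. Define
$$M=\langle d^*,f^*\rangle/\gamma,\qquad h_\infty=f^*/M,$$
and choose $v$ with $\langle d^*,v\rangle=0$ and $\langle d^0,v\rangle>0$. We have $\langle d^*,h_\infty\rangle=\gamma$, and strict convexity gives $\langle d^0,h_\infty\rangle>\gamma$.

For parameters $\lambda>0$, $\rho\in(0,\frac12]$ and $\theta_0\in(0,1]$ with $\lambda\theta_0^2\le\frac12$, let
$$\theta_k=\theta_0(-\rho)^k,\qquad\tau_k=|\theta_k|,\qquad h_k=(1-\lambda\theta_k^2)h_\infty+\theta_kv .$$
We set $\theta_\infty=\tau_\infty=0$ and $\mathcal H=\{\pm h_k:0\le k\le\infty\}$. At $f^*$ the slack of $h_k$ is $\lambda\gamma\tau_k^2$, and that of $-h_k$ is positive. So weight $M$ on $h_\infty$ is the unique optimal ensemble, and $M\le B$.

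For an ensemble with coefficients $\alpha_k$ on the $h_k$, write $f_\alpha=Sh_\infty+mv$, where
$$S=\sum_k\alpha_k(1-\lambda\theta_k^2),\qquad m=\sum_k\alpha_k\theta_k .$$
Let $(a,b)$ be the gradient of $\Phi(S,m)=G(Sh_\infty+mv)+\gamma S$. Then
$$s(h_k)=a+b\theta_k+\lambda(\gamma-a)\theta_k^2 . \tag{6}$$

The Hessian of $\Phi$ is positive definite on the rectangle $[0,B]\times[-B,B]$. Hence there is a constant $K$, independent of $\lambda,\rho,\theta_0$, such that on this rectangle:

- **(P1)** $|S-M|+|b|\le K(|a|+|m|)$.
- **(P2)** $m=\kappa_1a+\kappa_2b$ for some $|\kappa_1|\le K$ and $0<\kappa_2\le K$, which depend on the point.
- **(P3)** A step $x$ on $h_k$ changes $a$ by at most $K|x|$, and changes $s(h_k)$ by at least $|x|/K$.

Indeed, $(a,b)^\top=A\,(S-M,m)^\top$, where $A$ is an average of Hessians. Solving the first row for $S-M$ gives (P1), and inverting $A$ gives (P2). For (P3), the step moves $(S,m)$ by $x(1-\lambda\theta_k^2,\theta_k)$. This direction has length between $\frac12$ and $2$, and $s(h_k)$ is the derivative of $\Phi$ along it plus a constant.

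We fix $\lambda=16KB/\gamma$. We will then choose $\rho$ small, and finally $\theta_0$ small. Below, $C$ denotes constants independent of $\rho$, $\theta_0$ and all indices, and $C_\rho$ denotes constants that may also depend on $\rho$.

Call an ensemble *$k$-close* if it is supported on $\{h_j:k\le j\le\infty\}$, has norm at most $B$, and satisfies $|a|\le B\tau_k$. Such an ensemble has $|m|\le B\tau_k$, so (P1) gives
$$|b|\le\lambda\gamma\tau_k/8,\qquad\big|\,\|\alpha\|_1-M\big|\le C\tau_k . \tag{7}$$
For small $\theta_0$ we also have $|a|\le\gamma/8$, and (6) then yields
$$s(h_j)-a\ge\tfrac34\lambda\gamma\tau_k^2\quad(j\le k),\qquad|s(h_j)-a|\le\tfrac54\lambda\gamma\tau_k\tau_j\quad(j\ge k). \tag{8}$$

Put $D=(2+4K^2)\lambda\gamma/\rho^2$. We say that *stage $k$ begins* at an iterate that is supported on $\{h_j:j\ge k\}$ and satisfies $\alpha_k\ge M/2$ and $|a|\le D\tau_k^2$. The stage lasts until $\alpha_k$ becomes zero.

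**Lemma 9 (One stage).** *If $\theta_0$ is small enough, given $\rho$, then the following hold for every $k$.*

1. *Stage 0 begins at $\alpha^1$.*
2. *All iterates of stage $k$, including the last, are $k$-close and satisfy $|a|\le D\tau_k^2$. Backward steps select $h_k$, forward steps select some $h_j$ with $j>k$, and all steps have size at most $C_\rho\tau_k^2$.*
3. *If the stage ends, then its last iterate satisfies $|a|\le D\tau_{k+1}^2$.*

*Proof.* For small $\theta_0$, the initial edge $(1-\lambda\theta^2)\langle d^0,h_\infty\rangle+\theta\langle d^0,v\rangle$ exceeds $\gamma$ and is strictly increasing on $[-\theta_0,\theta_0]$. So the first step selects $h_0$ and ends with $s(h_0)=0$. By (6) and (P1),
$$|a|/2\le K(|a|+B\theta_0)\theta_0+\lambda\gamma\theta_0^2 .$$
Thus $\alpha^1$ is $0$-close for small $\theta_0$. Now (8) gives $|a|\le2\lambda\gamma\theta_0^2$, and (7) gives $\alpha_0\ge M/2$. This proves part 1.

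Consider an iterate supported on $\{h_j:j\ge k\}$ with $\alpha_k>0$ and $|a|\le D\tau_k^2$. It is $k$-close for small $\theta_0$. Since $\rho\le\frac12$, (8) shows that $h^-=h_k$. Each $-h_j$ has slack $2\gamma-s(h_j)\ge\gamma$ for small $\theta_0$, while $s(h_\infty)=a$. Together with (8), this shows that $h^+=h_j$ for some $j>k$.

The slack of the selected hypothesis does not change sign during the step. By (8) and (P3), the step therefore has size at most $K(D+2\lambda\gamma)\tau_k^2$. By (P3) again, the next iterate has $|a|\le C_\rho\tau_k^2$, so it is $k$-close for small $\theta_0$. If the step is not a drop, the selected slack is now zero, and (8) improves the bound to $|a|\le2\lambda\gamma\tau_k^2$. The argument can then be repeated.

The first step of the stage is not a drop, because it is smaller than $M/2$. A drop therefore starts with $|a|\le2\lambda\gamma\tau_k^2$ and has size at most $4K\lambda\gamma\tau_k^2$. It ends with
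$$|a|\le(2+4K^2)\lambda\gamma\tau_k^2=D\tau_{k+1}^2 . \qquad\square$$

**Lemma 10 (Little weight skips ahead).** *Under the conditions of Lemma 9, let $j\ge2$. The total weight added during stage $k$ to hypotheses with index at least $k+j$, including $h_\infty$, is at most*
$$C\rho^{\max\{1,j-2\}}+C_\rho\tau_k .$$

*Proof.* Write $\tau=\tau_k$. We treat the case $\theta_k>0$. In the other case, reverse the signs of all $\theta_i$, $m$ and $b$.

Call an iteration of the stage *marked* if it makes a forward step on an index at least $k+j$. We claim that a marked iteration starts with
$$|m|\le\big(C\rho^{\max\{1,j-2\}}+C_\rho\tau\big)\,\tau . \tag{9}$$
By (6), the base learner chooses a $\theta_i$ nearest to
$$\bar\theta=-\frac{b}{2\lambda(\gamma-a)} .$$
All $\theta_i$ with $i\ge k+j$ lie strictly between $\theta_{k+j-2}$ and $\theta_{k+j-1}$. In a marked iteration, $\bar\theta$ must therefore lie between these two points as well.

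If $j\ge3$, this gives $|b|\le4\lambda\gamma\rho^{j-2}\tau$, and (9) follows from (P2) and $|a|\le D\tau^2$. If $j=2$, it gives $\bar\theta\ge-\rho\tau$, and hence $b\le4\lambda\gamma\rho\tau$. Since $\kappa_2>0$, (P2) bounds $m$ from above as required. From below we have $m\ge-B\rho\tau$, because every index in the support has $\theta_i\ge-\rho\tau$. This proves (9).

Now compare the iterates at the start of the first marked iteration and at the start of any later one. Let $W^+$ be the total weight added between them, and $W^-$ the total weight removed. By (7), $W^-\ge W^+-C\tau$. All removals are from $h_k$, and all additions are to indices with $|\theta_i|\le\rho\tau$. So $m$ has decreased by at least
$$\tau W^--\rho\tau W^+\ge\tau\big(W^+/2-C\tau\big).$$
Applying (9) at both iterates gives $W^+\le C\rho^{\max\{1,j-2\}}+C_\rho\tau$. A single marked step adds at most $C_\rho\tau^2$ more, which also covers the case of only one marked iteration. □

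*Proof of Theorem 8.* The upper bound is Proposition 2. For the lower bound, suppose that stages $0,\dots,k-1$ have followed one another and that stage $k$ has begun. For $k=0$ this holds by Lemma 9.

By Lemma 10, the total weight added to indices at least $k+2$ during stages $0,\dots,k$ is at most
$$\sum_{l=0}^k\big(C\rho^{\max\{1,k-l\}}+C_\rho\tau_l\big)\le3C\rho+2C_\rho\theta_0 .$$
Choose first $\rho$ and then $\theta_0$ so small that this is at most $M/4$, and that (7) gives $\|\alpha\|_1\ge3M/4$. These choices do not depend on $k$.

Every iterate of stage $k$ then has $\alpha_k+\alpha_{k+1}\ge M/2$. By (2),
$$\epsilon_t\ge\tfrac12M\lambda\gamma\rho^2\tau_k^2\qquad\text{throughout stage }k. \tag{10}$$
Since $\epsilon_t\to0$, the stage ends. At that moment $\alpha_{k+1}\ge M/2$, so by Lemma 9 stage $k+1$ begins. By induction, the whole run after the first step consists of the stages $0,1,2,\dots$

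Stage $k$ removes weight at least $M/2$ from $h_k$ in steps of size at most $C_\rho\tau_k^2$. It therefore lasts at least $M/(2C_\rho\tau_k^2)$ iterations. If $\alpha^t$ belongs to stage $k\ge1$, the length of the preceding stage gives
$$t\ge\frac{M\rho^2}{2C_\rho\tau_k^2}.$$
Multiplying by (10) bounds $t\epsilon_t$ from below by a positive constant independent of $k$. In stage 0, (10) and $t\ge1$ suffice. □

## 5 Conclusion

The finiteness assumption in the regularized convergence result of [RMW01] cannot be dropped. On compact hypothesis spaces the worst-case rate of the algorithm is exactly $1/t$, already for two examples and an exact base learner. For least squares with linear hypotheses on groups of at least two features, the same exponent is the best possible on almost every sample with $N\ge3$ and a nonzero solution. There, no change of selection rule or step size restores linear convergence, as long as one coefficient changes at a time and the hypotheses are computed by arithmetic and square roots.

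Theorem 7 gives its lower bound only for infinitely many iterations and up to a logarithmic factor. We do not know whether $\epsilon_t\ge c/t$ holds for all $t$ on almost every sample, or whether a similar statement about typical samples holds for the exponential and logistic losses.
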